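\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{mydef}{Definition}
\newtheorem{myteo}{Theorem}
\newtheorem{mypro}{Proposition}
\newtheorem{mycor}{Corollary}
\newtheorem{mylem}{Lemma}
\newtheorem{myexe}{Example}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Perfect Codes and Their Packing Radius:\\ Finiteness Theorems for NRT Posets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Niederreiter--Rosenbloom--Tsfasman (NRT) metric is the poset metric of $s$ disjoint chains of length $r$. It is conjectured that over a finite field, for $r,s\ge2$, every nontrivial perfect code in this metric has packing radius $R=1$. We prove that the conjecture fails for at most finitely many triples $(q,s,R)$, where $q$ is the size of the field. Codes need not be linear. The proof has two parts.

The first part shows that, for $r,s\geq 2$ and over any alphabet, the packing radius of a nontrivial perfect code is bounded by an absolute constant. We use the description of the packing radius as a partition problem to compute moments of the dual distribution, and show that they are incompatible with its support.

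The second part shows that, for each fixed $R\ge2$, the sphere-packing equation leaves only finitely many pairs $(q,s)$ with $q$ a prime power. We do not compute the constants, and we do not prove that the set of exceptions is empty.
\end{abstract}

\begin{IEEEkeywords}
Error correction codes, poset codes, perfect codes, packing radius.
\end{IEEEkeywords}

\section{Introduction}

A code is perfect when the balls whose radius is its packing radius fill the whole space. For the Hamming metric over a finite field, a nontrivial perfect code of packing radius at least two has the parameters of a Golay code or of a binary repetition code \cite{tiet73,zino73}.

The same question for poset metrics goes back to the paper of Brualdi et al.\ that introduced them \cite{brua95}. One difficulty is that the minimum distance no longer determines the packing radius. D'Oliveira and Firer \cite{doli13} showed that the packing radius is given by a partitioning problem, which is the classical partition problem when the poset is a disjoint union of chains. The main example is the NRT poset \cite{nied87,rose97}, made of $s$ chains of the same length $r$. The case $r=1$ is the Hamming metric, and for $s=1$ there are perfect codes of every radius \cite{brua95}. \emph{From now on $r,s\ge2$, and all perfect codes are nontrivial.}

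Perfect NRT codes of radius $R=1$ come from perfect codes in the Hamming metric (see \cite{etzi11,gubi23}). For larger $R$, non-existence was proved for two chains in \cite{brua95} and for some further radii by Kim and Krotov \cite{kim07}. Gubitosi, Portela and Qureshi \cite{gubi23} proved that a perfect code requires $(r+1)(R+1)\le rs$, and that $s\neq R+2$ if $R\ge2$. They conjectured that over a finite field there are no perfect codes with $R\ge2$. Their conditions exclude nothing once $s\ge\frac32(R+1)$. More recently, Shi, Wang and Sol\'e \cite{shi26} used a Lloyd theorem to obtain asymptotic non-existence results for several metrics, in particular ranges of the parameters.

In this work we prove the conjecture up to finitely many exceptions: \emph{over all finite fields together, only finitely many triples $(q,s,R)$ with $R\ge2$ belong to a perfect NRT code} (Theorem \ref{teo:main}). We divide the problem in two.

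The first part consists in bounding $R$ by an absolute constant, for alphabets of any size (Theorem \ref{teo:radius}). In the Hamming metric, results of this kind \cite{bann77,best83} rest on Lloyd's theorem, by which a certain polynomial in one variable has only integer zeros. Here the Lloyd polynomial has several variables, and it can have many integer zeros. We show instead that its integer zeros cannot carry a probability measure with the moments that the partition problem prescribes.

The second part consists in solving, up to finitely many solutions, the equation saying that the volume of a ball of fixed radius is a power of $q$ (Proposition \ref{pro:dio}). For fixed $q$ this follows from a theorem of Siegel. To let $q$ vary we give a $p$-adic version of the method of non-diagonal Pad\'e approximants, due to Beukers \cite{beuk81} and developed by Fischler and Rivoal \cite{fisc15}.

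Our bounds are not explicit, so the conjecture remains open for a finite set of parameters that we have not determined.

\section{Preliminaries}

\subsection{The NRT Metric}

Let $\Gamma$ be an abelian group of order $q\ge2$ and $X=\Gamma^{s\times r}$. Each row is a chain. The \textbf{height} $h_i(x)$ is the largest $j$ with $x_{ij}\ne0$, or $0$ if row $i$ is zero. The NRT weight is $\omega(x)=\sum_ih_i(x)$, and the distance is $\omega(x-y)$. The distance depends only on which entries differ, so the group structure is no restriction on the alphabet. We write $B_R=\{x:\omega(x)\le R\}$ and $V_R=|B_R|$. The bracket $[\,\cdot\,]$ around a statement is $1$ if it is true and $0$ otherwise.

\begin{mydef}
A code $C\subseteq X$ with $1<|C|<|X|$ is \textbf{perfect} of radius $R$ if the sets $c+B_R$, $c\in C$, partition $X$.
\end{mydef}

In this case $1\le R<rs$, the packing radius of $C$ is $R$, and $|C|V_R=|X|$. Since the balls are disjoint,
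\begin{equation}\label{eq:pack}
(C-C)\cap(B_R+B_R)=\{0\}.
\end{equation}
By \cite{doli13}, $x\in B_R+B_R$ exactly when the list of heights of $x$ can be partitioned into two lists, each of sum at most $R$.

Let $c(h,\ell)$ be the number of compositions of $h$ into $\ell$ parts from $\{1,\dots,r\}$. The number of vectors of weight $h$ with exactly $\ell$ nonzero rows is
\begin{equation}\label{eq:count}
S_{h,\ell}=\binom s\ell(q-1)^\ell q^{h-\ell}c(h,\ell).
\end{equation}
We put $S_h=\sum_\ell S_{h,\ell}$.

\subsection{Krawtchouk Polynomials}

Define $\mathcal K_k$ and $p_k$ by
\[
\sum_k\mathcal K_k(n)z^k=(1-z)^{s-n}(1+(q-1)z)^n,\qquad
p_k=\mathcal K_k\Big/\sqrt{\tbinom sk(q-1)^k}.
\]
The $p_k$ are orthonormal when $n$ has the binomial distribution with parameters $s$ and $1/q$. They satisfy
\begin{equation}\label{eq:rec}
(qn-s-b_k)p_k=a_{k+1}p_{k+1}+a_kp_{k-1},\qquad a_k=\sqrt{(q-1)k(s-k+1)},\quad b_k=(q-2)k.
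\end{equation}
We use the following standard facts \cite[Ch.~III]{szeg75}. The zeros of $p_R$ are simple and lie in $(0,s)$. Between any two of them there is an integer, and also a zero of $p_{R-1}$. The Christoffel--Darboux formula gives
\begin{equation}\label{eq:cd}
a_R(p_R'p_{R-1}-p_{R-1}'p_R)=q\sum_{k<R}p_k^2 .
\end{equation}
Finally, Gauss quadrature says that a polynomial $F$ of degree less than $2R$ has binomial mean
\[
\sum_{p_R(w)=0}\lambda(w)F(w),\qquad \lambda(w)=\Big(\sum_{k<R}p_k(w)^2\Big)^{-1}.
\]

\section{The Number of Chains}

We begin by showing that a perfect code needs many chains. The first inequality below is also in \cite{gubi23}.

\begin{mylem}\label{lem:basic}
If there is a perfect code of radius $R$, then $s\ge R+2$, $V_R\ge q^{2R}$ and $q<6s/R$.
\end{mylem}

\begin{proof}
We may assume $0\in C$. Suppose $s\le R+1$, and take $x$ of weight $R+1$ with no zero row. Write $x=c+y$ with $0\ne c\in C$ and $y\in B_R$. If $h_i(y)\ge h_i(x)$ for some $i$, moving row $i$ of $x$ into $y$ shows that $c=x-y\in B_R+B_R$. Otherwise $c$ has the same heights as $x$, and again $c\in B_R+B_R$ because $s\ge2$. Both contradict \eqref{eq:pack}.

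There is an ideal of size $R$ that meets only $\lceil R/2\rceil$ chains, so there are two disjoint ideals of size $R$. The vectors supported on their union form a subgroup of order $q^{2R}$ inside $B_R+B_R$. Each of its cosets contains at most one code-word, and therefore $V_R\ge q^{2R}$. On the other hand, $V_R\le q^R\binom{s+R}R\le(2eqs/R)^R$.
\end{proof}

The next proof adapts the Elias--Johnson argument to the packing radius.

\begin{mypro}\label{pro:chains}
If there is a perfect code of radius $R$, then $s\ge10^{-5}R^2$.
\end{mypro}

\begin{proof}
By Lemma \ref{lem:basic} we may assume $R\ge800$. We have $\sum_hS_hz^h=\big(1+\sum_{l=1}^r(q-1)q^{l-1}z^l\big)^s$. Taking the logarithmic derivative,
\[
hS_h=\sum_{l=1}^r\big(l(s+1)-h\big)(q-1)q^{l-1}S_{h-l}.
\]
For $2\le h\le s+1$ this gives $S_h\ge2\frac{s+1}hS_{h-2}$. In particular $V_R\le4\max\{S_R,S_{R-1}\}$. For $s+1<h\le1.05s$ only the term $l=1$ is negative, and we get
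\[
\max\{S_h,S_{h-1}\}\ge\frac{19q(q-1)}{q+20}S_{h-2}\ge1.5\,S_{h-2}.
\]
Thus $\max\{S_h,S_{h-1}\}\ge1.4(s/R)S_{h-2}$ whenever $2\le h\le1.05R$. Applying this twenty times, we find $h$ with
\[
R\le h\le R+40,\qquad S_h\ge200(s/R)V_R .
\]

A composition of $h$ into $\ell$ parts can be refined in $h-\ell$ ways by splitting one part, so $\ell\,c(h,\ell+1)\ge(h-\ell)c(h,\ell)$. By \eqref{eq:count}, $S_{h,\ell+1}\ge2S_{h,\ell}$ for $\ell+1\le R/3$. Hence at least half of the vectors of weight $h$ have at least $R/3-1$ nonzero rows. Call this set of vectors $\Omega$. At most $h/7\le0.15R$ rows have height above $6$. So for $x\in\Omega$ the set
\[
\pi(x)=\{(i,h_i(x)):1\le h_i(x)\le6\}
\]
has at least $R/6$ elements.

Some translate $v+\Omega$ contains at least $|\Omega|/V_R\ge100s/R$ code-words. Let $v+x$ and $v+y$ be two of them, and suppose $|\pi(x)\cap\pi(y)|\ge80$. Move $40$ of the corresponding rows from $x$ into $y$, and $40$ others from $y$ into $x$. This writes $x-y$ as a sum of two vectors of weight at most $h-40\le R$, contradicting \eqref{eq:pack}.

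Now take $N=\lceil50s/R\rceil\le51s/R$ of these code-words. Their sets $\pi(x)$ lie in a set of size $6s$, so $6s\ge NR/6-40N^2$. Therefore $40N^2\ge2s$, and the result follows.
\end{proof}

\section{The Partition Problem and the Dual Distribution}

Let $C$ be a perfect code of radius $R$. We now describe its dual distribution, in the sense of Delsarte \cite{dels73}. The formulas for NRT spaces in Lemma \ref{lem:lloyd} are known; see \cite{mart99,barg07}.

\begin{mydef}
The \textbf{dual distribution} of $C$ is the probability measure on the characters $\chi$ of $X$ given by
\[
\mu(\chi)=\frac1{|C||X|}\Big|\sum_{c\in C}\chi(c)\Big|^2 .
\]
The \textbf{depth} $d_i(\chi)$ is the largest $j\le r$ such that $\chi$ is trivial on the first $j$ entries of row $i$. We put $n_j=|\{i:d_i\ge j\}|$ and $n=n_1$.
\end{mydef}

Let $\nu$ be the uniform measure on the characters. Under $\nu$ the depths are independent, and $\nu(d_i\ge j)=q^{-j}$ for $j\le r$. Define
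\[
f_j(z)=1+\sum_{l=1}^rq^{l-1}\big(q[j\ge l]-[j\ge l-1]\big)z^l .
\]
In particular $f_0=1-z$ and, since $r\ge2$, $f_1=(1-z)(1+qz)$.

\begin{mylem}\label{lem:lloyd}
Let $L(\chi)$ be the coefficient of $z^R$ in $(1-z)^{-1}\prod_if_{d_i}(z)$. If $\chi\ne1$ and $\mu(\chi)>0$, then $L(\chi)=0$.
\end{mylem}

\begin{proof}
The sum of $\chi$ over the vectors supported on the first $l$ entries of row $i$ is $q^l[d_i\ge l]$. Hence $\sum_x\chi(x)z^{\omega(x)}=\prod_if_{d_i}(z)$ and $L(\chi)=\sum_{x\in B_R}\chi(x)$. Since $C$ is perfect, $L(\chi)\sum_{c\in C}\chi(c)=\sum_{x\in X}\chi(x)=0$.
\end{proof}

We give the variable $n_j$ the weight $j$. If $G$ is a polynomial in the $n_j$, its conditional mean under $\nu$ given $n$ is a polynomial in $n$, of degree at most the weighted degree of $G$. We denote it by $G^\flat$. It can be evaluated at any real number.

\begin{mylem}\label{lem:mom}
\leavevmode
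\begin{enumerate}
\item If $F_1,F_2$ are polynomials of weighted degree at most $R$, then $\int F_1F_2\,d\mu=\int F_1F_2\,d\nu$.
\item Let $w_1,\dots,w_K$ be distinct zeros of $p_R$, and let $U$ be a constant multiple of $p_R(n)/\prod_{k}(n-w_k)$. If $G$ is a polynomial in $n_1,\dots,n_5$ of weighted degree at most $2K-5$, then
\begin{equation}\label{eq:quad}
\int U^2G\,d\mu=\sum_{k=1}^K\lambda(w_k)U(w_k)^2G^\flat(w_k).
\end{equation}
\end{enumerate}
\end{mylem}

\begin{proof}
The function $n_j$ is a linear combination of the functions $\chi\mapsto\chi(x)$ with $x\in B_j$. So $F_1F_2$ is such a combination with $x\in B_R+B_R$. For these $x$, \eqref{eq:pack} gives
\[
\int\chi(x)\,d\mu=\frac{|\{(c,c')\in C^2:c'-c=x\}|}{|C|}=[x=0]=\int\chi(x)\,d\nu .
\]

For the second statement we may assume that $G$ is a monomial. The weights of its factors form a list of integers, each at most $5$. The greedy partition of this list has discrepancy at most $5$, so $G=G_1G_2$ with both factors of weighted degree at most $K$. Apply the first statement to $UG_1$ and $UG_2$, and then Gauss quadrature to $U^2G^\flat$.
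\end{proof}

\section{The Packing Radius of a Perfect Code}

Throughout this section we suppose that there is a sequence of perfect codes with $R\to\infty$. The parameters $q,r,s$ may vary along it. Asymptotic notation refers to this sequence, and we pass to subsequences freely. By Proposition \ref{pro:chains},
\begin{equation}\label{eq:sqrt}
R=O(\sqrt s).
\end{equation}
By Lemma \ref{lem:basic}, we may assume that $qR/s$ converges. We call the sequence \textbf{dense} if the limit is positive and \textbf{sparse} if it is zero.

\subsection{The Dense Case}

\begin{mypro}\label{pro:dense}
There is no dense sequence.
\end{mypro}

\begin{proof}
Let $s/(qR)\to\kappa\in(0,\infty)$. By \eqref{eq:sqrt}, $R=O(q)$, and so $q\to\infty$. By \eqref{eq:rec}, every zero $w$ of $p_R$ satisfies $qw-s\le b_R+2a_R$. Thus all the zeros lie in $(0,AR)$ for a constant $A$.

For odd $J$, the polynomial $g=\sum_{k=0}^J(-1)^k\binom{n_2}k$ equals $1$ when $n_2=0$, and is nonpositive at all other characters. We have
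\[
g^\flat(w)=\sum_{k=0}^J(-1)^k\binom wkq^{-k}=\sum_{k=0}^J\frac{(-w/q)^k}{k!}+o(1)
\]
uniformly on $(0,AR)$, where $w/q$ is bounded. Fix $J$ and $c>0$ so that eventually $g^\flat\ge c$ on this interval. Put $K=J+4$ and fix an integer $T$ with $(2AK/T)^2<c$.

When $n_2=0$, the value $L(\chi)$ is the coefficient $L_0(n)$ of $z^R$ in $(1-z)^{s-1}(1+qz)^n$. The derivative of $z^{-R}(1-z)^s(1+qz)^n$ has residue zero at the origin, which gives
\[
(s+n-R)L_0(n+1)-\big(s+(q+2)n-(q+1)R\big)L_0(n)+(q+1)nL_0(n-1)=0 .
\]
Suppose $L_0(n_0)=0$ for integers $n_0\geq 0$ with $n_0/R\to t$. Then $L_0(n_0+1)\ne0$, since otherwise the nonzero polynomial $L_0$ would vanish at all larger integers. Dividing the recurrence by $qR$, we see that $L_0(n_0+k)/L_0(n_0+1)\to Q_k(t)$ for each fixed $k$, where
\[
Q_0=0,\quad Q_1=1,\quad\kappa Q_{k+1}=(\kappa+t-1)Q_k-tQ_{k-1}.
\]
The polynomial $Q_k$ has degree $k-1$. Let $\mathcal Z$ be the finite set of real roots of $Q_1,\dots,Q_{2T}$.

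Consider the blocks $w_1<\dots<w_K$ of $K$ consecutive zeros of $p_R$. Their lengths add up to at most $KAR$, so at least $R/3$ of them have length at most $2AK$. An interval of length $l$ contains at most $l+2$ zeros. Hence we can choose one of these short blocks with $w_1/R$ bounded away from $\mathcal Z$, and assume that $w_1/R$ converges. By the previous paragraph, eventually $L_0$ has at most one nonnegative integer zero with $|n-w_1|<T$. Call it $n_0$, or put $n_0=0$ if there is none. Let
\[
G=(n-n_0)^2\big(g-(n-w_1)^2/T^2\big).
\]
If $G(\chi)>0$, then $n_2=0$, $|n-w_1|<T$ and $n\ne n_0$. So $\chi\ne1$ and $L(\chi)\ne0$, and by Lemma \ref{lem:lloyd}, $\mu(\chi)=0$. Thus the left side of \eqref{eq:quad} is nonpositive. But $G^\flat(w_k)\ge0$ for all $k$, with equality for at most one $k$, so the right side is positive.
\end{proof}

\subsection{The Sparse Case}

The idea in this case is the following. The equation $L=0$ keeps $n$ close to a zero of $p_R$, with a displacement that depends linearly on a normalized statistic $y$ of the depths. Since $n$ is an integer, $y$ can take only well separated values. The moments of $y$ will forbid this.

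Assume that the sequence is sparse, and put
\[
\rho=\frac R{a_R},\qquad u=q\rho,\qquad\sigma=\frac{\sqrt s}q,\qquad\tau=\max\{1,\sigma\},\qquad\varepsilon=\tau u^2 .
\]
Then $u^2\asymp qR/s\to0$, $a_R=o(s)$ and $\sigma u^2\asymp R/\sqrt s$. Therefore $\varepsilon=O(1)$ and $\rho=O(\varepsilon)$.

Let $M$ be a large constant, to be fixed below. Define $\theta_0\in[\pi/3,\pi/2)$, $z_0$ and $\eta$ by
\[
\cos\theta_0=\min\Big\{\frac12,\frac M{\tau u}\Big\},\qquad z_0=\rho e^{i\theta_0},\qquad\eta=\varepsilon\cos\theta_0=\min\Big\{\frac\varepsilon2,Mu\Big\}.
\]
Since $\varepsilon=O(1)$, the ratio $u/\cos\theta_0$ is eventually as small as we wish if $M$ is large. Since $\varepsilon\ge u^2$ and $\tau u=O(\sqrt R)$,
\begin{equation}\label{eq:small}
\varepsilon/R+\varepsilon u^2+u^3=o(\eta).
\end{equation}

For real $n$ define $\theta(n)\in(0,\pi)$ by $2\cos\theta=(qn-s-b_{R-1})/a_R$, where this is possible, and let $\theta(n^*)=\theta_0$. We only consider $n=n^*+O(1/u)$. In this range
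\[
qn/s\to1,\qquad\theta'=O(u/R),\qquad\theta=\theta_0+O(1/R).
\]
Put
\[
\zeta(n)=\frac{p_{R-1}(n)-e^{-i\theta}p_R(n)}{\sin\theta},\qquad\text{so that}\qquad p_R=\im\zeta,\quad p_{R-1}=\im(\zeta e^{i\theta}).
\]
The function $\zeta$ does not vanish. Let $\Theta(n)$ be a continuous branch of its argument.

\begin{mylem}\label{lem:phase}
For $n=n^*+O(1/u)$,
\[
\sum_{k<R}p_k^2=(1+o(1))R|\zeta|^2\sin^2\theta_0,\qquad\Theta'=(1+o(1))\,u\sin\theta_0 .
\]
\end{mylem}

\begin{proof}
We use an identity of the type found by Dombrowski and Fricke \cite{domb75}. Let $E_0=0$ and
\[
E_k=a_k^2(p_{k-1}^2+p_k^2)-a_k(qn-s-b_{k-1})p_{k-1}p_k .
\]
By \eqref{eq:rec}, $E_{k+1}-E_k=(q-1)(s-2k)p_k^2+(q-2)a_kp_{k-1}p_k$. Summing, and using $a_k\le a_R=o(s)$, we get $E_R=(1+o(1))(q-1)s\sum_{k<R}p_k^2$. Since $E_R=a_R^2|\zeta|^2\sin^2\theta$, the first formula follows. Differentiating the argument of $\zeta\sin\theta$ gives
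\[
\Theta'=\frac{p_R'p_{R-1}-p_{R-1}'p_R}{|\zeta|^2\sin\theta}+O(|\theta'|),
\]
and the second formula follows from \eqref{eq:cd}.
\end{proof}

For $2\le j\le r$ let $D_j=n_j-q^{1-j}n$ and $\gamma_j=\log(f_j/f_{j-1})$. Both are taken to be zero for $j>r$. The difference $f_j-f_{j-1}$ is $(qz)^j(1-z)$ for $j<r$ and $(qz)^r$ for $j=r$. So, uniformly for $2\le j\le r$ and $|qz|\le1/10$,
\begin{equation}\label{eq:gamma}
\gamma_j(z)=(qz)^j\big(1+O(|qz|)\big).
\end{equation}
Define
\[
\alpha=\frac{\im\gamma_2(z_0)}{u^2\cos\theta_0},\qquad\beta=\frac{\im\gamma_3(z_0)}{u^2\cos\theta_0},\qquad y=\frac{\alpha D_2+\beta D_3}\tau .
\]
Then $\alpha=2\sin\theta_0+O(u/\cos\theta_0)$ and $\beta=O(u/\cos\theta_0)$. We now fix $M$ so that eventually $1\le\alpha\le3$ and $|\beta|\le1/2$.

\begin{mydef}
A sequence of characters, one for each code, is \textbf{bounded} if $u(n-n^*)$ and $D_2/\tau,\dots,D_5/\tau$ are bounded along it.
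\end{mydef}

\begin{mylem}\label{lem:eq}
There are real numbers $c_0=o(1)$, one for each code, such that along every bounded sequence of characters with $\mu(\chi)>0$,
\[
\Theta(n)+c_0+\eta y\in\pi\mathbb Z+o(\eta).
\]
\end{mylem}

\begin{proof}
Since $qn/s\to1$, eventually $\chi\ne1$, and so $L(\chi)=0$. Write
\[
(1-z)^{-1}\prod_if_{d_i}(z)=\Phi(z)\sum_k\mathcal K_k(n)z^k .
\]
Then
\begin{equation}\label{eq:log}
\log\Phi=-\log(1-z)+n\psi+\sum_{j\ge2}D_j\gamma_j ,
\end{equation}
where $\psi$ is the mean of $\log\big(f_d/(1+(q-1)z)\big)$ for a $\nu$-random depth $d$ conditioned on $d\ge1$.

\textbf{The size of $\log\Phi$.} The quantity $f_d/(1+(q-1)z)-1$ has conditional mean zero. It is $O(|qz|^2/q)$ for $d=1$, and $O(|qz|^2)$ for $d\ge2$, which has conditional probability $1/q$. Hence $\psi=O(|qz|^4/q)$ for $|qz|\le1/10$. The Taylor coefficients of $\psi$ are real, so $\im\psi(z_0)=O(u^4\cos\theta_0/q)$. Since $n/q\asymp\sigma^2$, we have $n\psi=O(\varepsilon^2)$ for $|z|\le4\rho$, and
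\[
c_0:=\im\big(-\log(1-z_0)+n^*\psi(z_0)\big)=O(\rho+\varepsilon\eta)=o(1).
\]
For $6\le j\le r$ we have $|D_j|\le|D_5|+2nq^{-4}=O(\tau+sq^{-5})$. By \eqref{eq:sqrt}, $sq^{-5}u^2\asymp Rq^{-4}=O(\sigma)$. So by \eqref{eq:gamma} the terms with $j\ge4$ in \eqref{eq:log} add up to $O(\varepsilon u^2)$ for $|z|\le4\rho$. It follows that $\log\Phi=O(\varepsilon)$ on this disc. Using Cauchy's estimate to replace $\theta(n)$ by $\theta_0$, and then \eqref{eq:small}, we obtain
\begin{equation}\label{eq:imlog}
\im\log\Phi(\rho e^{i\theta})=c_0+\eta y+O(\varepsilon/R+\varepsilon u^2+u^3)=c_0+\eta y+o(\eta).
\end{equation}

\textbf{The value of $L$.} Let $N=\sqrt{\binom sR(q-1)^R}$. Put $v_k=\mathcal K_{R-k}(n)/(N\rho^k)$ for $k\le R$, and $v_k=0$ for $k>R$. Then $v_0=p_R$ and $v_1=p_{R-1}$. For $1\le k<R$, \eqref{eq:rec} becomes
\[
v_{k+1}=\frac{s-R+1}{s-R+k+1}\Big(\Big(2\cos\theta+\frac{(q-2)(k-1)}{a_R}\Big)v_k-\frac{R-k+1}Rv_{k-1}\Big).
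\]
The coefficients of $v_k$ and $v_{k-1}$ have absolute values at most $2$ and $1$. They differ from $2\cos\theta$ and $-1$ by $O(k/R)$. Therefore the errors $e_k=v_k-\im(\zeta e^{ik\theta})$ satisfy
\[
e_0=e_1=0,\qquad|e_{k+1}|\le2|e_k|+|e_{k-1}|+O(k|\zeta|/R).
\]
This gives $e_k=O(3^k|\zeta|/R)$, a bound that is trivially true for $k>R$ as well.

Write $\Phi=\sum_k\phi_kz^k$. Since $\Phi-1=O(\varepsilon)$ for $|z|\le4\rho$, we have $\phi_k=O(\varepsilon(4\rho)^{-k})$ for $k\ge1$. Hence
\[
0=L/N=\sum_k\phi_k\rho^kv_k=\im\big(\zeta\Phi(\rho e^{i\theta})\big)+O(\varepsilon|\zeta|/R).
\]
As $|\Phi|\asymp1$, it follows that $\Theta+\im\log\Phi(\rho e^{i\theta})\in\pi\mathbb Z+O(\varepsilon/R)$. Now apply \eqref{eq:imlog} and \eqref{eq:small}.
\end{proof}

We are now ready to compare this restriction with the moments of $\mu$.

\begin{mypro}\label{pro:sparse}
There is no sparse sequence.
\end{mypro}

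\begin{proof}
Let $W=1+n_2/\sigma^2$. We will weight $\mu$ by $W$, so that chains of depth at least two remain visible even if $\sigma\to0$. We may assume that $\theta_0,\alpha,\beta$ converge, and that $\sigma$ either converges or tends to infinity.

\textbf{Step 1: the prescribed moments.} Under $\nu$, given $n$, the vector $D=(D_2,\dots,D_5)$ is a sum of $n$ independent copies of a centered vector $Z$. Its entries are $Z_j=[d\ge j]-q^{1-j}$ for $j\le r$ and zero for $j>r$, where $d$ is conditioned on $d\ge1$. All mixed moments and cumulants of $Z$ are $O(1/q)$.

Let $G$ be a fixed polynomial in $D/\tau$, and let $w=n^*+O(1/u)$. Then $G^\flat(w)$ is computed from cumulants of $D$ equal to $w$ times those of $Z$. Marking one of the $n_2$ chains of depth at least two shows that $(n_2G)^\flat(w)=(w/q)G^*(w)$. Here $G^*$ is computed in the same way from $w-1$ copies of $Z$ and one further copy $Z^*$ conditioned on $d\ge2$. Since $w/q=(1+o(1))\sigma^2$, we have $W^\flat(w)\to2$, and
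\[
\langle G\rangle_w:=(WG)^\flat(w)/W^\flat(w)
\]
is an average of $G^\flat(w)$ and $G^*(w)$ with weights tending to $1/2$. The cumulants of $D/\tau$ of order $l\ge2$ are $O(\sigma^2/\tau^l)$, so $\langle G\rangle_w$ is bounded. We may assume that $\langle y^j\rangle_w$ tends to a limit $m_j$ for every $j$. This limit does not depend on the choice of $w$.

Note that $\alpha[d\ge2]+\beta[d\ge3]$ lies in $[1/2,7/2]$ with probability $1/q$, and is zero otherwise. There are two cases.

If $\sigma\to\infty$, then $Z^*/\tau$ and the cumulants of order at least three tend to zero. So the $m_j$ are the moments of a centered normal law, of variance $\lim q\operatorname{Var}(\alpha Z_2+\beta Z_3)\in[1/8,13]$. Choose $J\ge2$ such that no probability measure carried by a set of points at mutual distances at least $1/(2M)$ has the moments $m_1,\dots,m_J$. Such a $J$ exists. Otherwise a sequence of these measures would converge weakly to the normal law, while by Chebyshev's inequality each has an atom of mass bounded below in a fixed interval.

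If $\sigma$ is bounded, then $y^\flat(w)=0$ and $y^*(w)\ge1/(4\tau)$. Both components of the average have nonnegative variance, so $m_2>m_1^2$. In this case put $J=2$.

\textbf{Step 2: localization.} Put $K=25J$. The zeros of $p_R$ are the points where $\Theta\in\pi\mathbb Z$. By Lemma \ref{lem:phase}, the first $K$ zeros $w_1<\dots<w_K$ to the right of $n^*$ are $n^*+O(1/u)$. Let
\[
\xi(n)=1+\frac{u\sin\theta_0}\pi(n-w_1),\qquad U=\frac{p_R(n)}{\prod_{k=1}^K(\xi-\xi(w_k))}.
\]
For bounded $\xi$ we have $\Theta(n)=\Theta(w_1)+\pi(\xi-1)+o(1)$. In particular $\xi(w_k)\to k$, and $|dp_R/d\xi|=(\pi+o(1))|\zeta|$ at $w_k$. By Lemma \ref{lem:phase},
\[
\lambda(w_k)U(w_k)^2=\frac{\pi^2+o(1)}{R\sin^2\theta_0\prod_{l\ne k}(k-l)^2}.
\]
So \eqref{eq:quad} gives $\int U^2W\,d\mu\asymp1/R$. Let $\tilde\mu$ be the probability measure proportional to $U^2W\mu$. By \eqref{eq:quad} again, there are weights $\pi_k$ with positive limits such that
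\begin{equation}\label{eq:tilt}
\int F(\xi)G\,d\tilde\mu=\sum_{k=1}^K\pi_kF(\xi(w_k))\langle G\rangle_{w_k}
\end{equation}
whenever $F(\xi)G$ has weighted degree at most $2K-7$.

In particular the integrals of $\xi^{2K-8}$, $y^{12J}$ and $(D_j/\tau)^2$, $2\le j\le5$, are bounded. We may therefore assume that the law of $(\xi,D/\tau)$ under $\tilde\mu$ converges weakly to a probability measure $\mu_\infty$ on $\mathbb R^5$. For $i<K$ and $j\le J$ the integrals of $\xi^iy^j$ converge too. Indeed, $|\xi^iy^j|^{3/2}\le|\xi|^{7i/4}+|y|^{21j/2}$, and the right side has bounded integral.

\textbf{Step 3: $\mu_\infty$ is carried by $\xi\in\{1,\dots,K\}$.} Let $w'\in(w_1,w_2)$ be a zero of $p_{R-1}$, and let $\tilde U=p_{R-1}/(\xi-\xi(w'))$. Apply the first part of Lemma \ref{lem:mom} to $\tilde U$ and $\tilde UW$, and then Gauss quadrature at the zeros of $p_{R-1}$. Since $p_{R-1}=|\zeta|\sin(\Theta+\theta)$, we have $\tilde U(w')=O(|\zeta(w')|)$, and so
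\[
\int\tilde U^2W\,d\mu=\lambda(w')\tilde U(w')^2W^\flat(w')=O(1/R).
\]
Take a compact subset of $\mathbb R^5$ on which $\xi\notin\{1,\dots,K\}$, and consider the characters in the support of $\mu$ that are mapped into it. By Lemma \ref{lem:eq}, they satisfy $\Theta\in\pi\mathbb Z+o(1)$ uniformly. Hence $p_R=o(|p_{R-1}|)$, and $U^2=o(\tilde U^2)$. Their total $\tilde\mu$-measure therefore tends to zero, which proves the claim.

Now let $F$ in \eqref{eq:tilt} be the polynomial of degree $K-1$ that is $1$ at $1$ and zero at $2,\dots,K$, and let $G=y^j$. In the limit we find that $\mu_\infty(\xi=1)>0$, and that the conditional law of $y$ given $\xi=1$ has the moments $m_1,\dots,m_J$.

\textbf{Step 4: the values of $y$ are separated.} Take two points in the support of $\mu_\infty$ with $\xi=1$ and with different values $y_\infty,y'_\infty$ of $y$. They are limits of bounded sequences $\chi,\chi'$ in the support of $\mu$. Subtract the two relations given by Lemma \ref{lem:eq}. Since $\Theta(n)-\Theta(n')\to0$ and $\eta\to0$, the multiple of $\pi$ that appears is zero, and
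\[
\Theta(n)-\Theta(n')=\eta\big(y'_\infty-y_\infty+o(1)\big).
\]
So eventually $n\ne n'$. These are integers, and Lemma \ref{lem:phase} gives $|\Theta(n)-\Theta(n')|\ge u/2$. Therefore
\[
|y_\infty-y'_\infty|\ge\limsup\frac u{2\eta}\ge\frac1{2M}.
\]
If $\sigma\to\infty$, this contradicts the choice of $J$. If $\sigma$ is bounded, then $\eta=O(u^2)$ and the upper limit is infinite. In that case $y$ is constant given $\xi=1$, which contradicts $m_2>m_1^2$.
\end{proof}

Propositions \ref{pro:dense} and \ref{pro:sparse} together prove our first theorem.

\begin{myteo}\label{teo:radius}
There is an absolute constant $R_0$ such that, for all integers $q,r,s\ge2$, every nontrivial perfect code in the NRT space of $s$ chains of length $r$ over an alphabet of size $q$ has packing radius at most $R_0$.
\end{myteo}

\section{The Volume of a Ball}

We now fix $R\ge2$. Define
\[
H(t,z)=\sum_{\ell=0}^R\frac{R!}{\ell!}\prod_{i=0}^{\ell-1}\big(t-i(z-1)\big)\sum_{h=\ell}^Rc(h,\ell)z^{h-\ell}.
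\]
By \eqref{eq:count}, $R!\,V_R=H((q-1)s,q)$. The polynomial $H\in\mathbb Z[t,z]$ depends on $r$ only through $\min\{r,R\}$. It has total degree $R$, it is monic of degree $R$ in $t$, and
\[
H(0,z)=R!,\qquad H(t,0)=R!\sum_{\ell=0}^R\binom{t+\ell-1}\ell=(t+1)(t+2)\cdots(t+R).
\]

If there is a perfect code, then $V_R$ divides $q^{rs}$, and $V_R\equiv1\pmod{q-1}$. When $q$ is a prime power, $V_R$ is therefore a power of $q$. By Lemma \ref{lem:basic}, $t=(q-1)s$ then satisfies
\begin{equation}\label{eq:dio}
H(t,q)=R!\,q^m,\qquad m\ge2R .
\end{equation}

\begin{myexe}
For $R=2$ we have $H=t^2+(z+3)t+2$. Equation \eqref{eq:dio} has the solution $q=2$, $s=9$, $m=6$. There is no perfect code with these parameters. Indeed, for some value of the upper columns, the first columns of its code-words would form a binary code of length $9$ and distance $5$ with at least $8$ words, against the Plotkin bound.
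\end{myexe}

We will use twice that $R!$ is not the $R$-th power of a rational number. This holds because, by Bertrand's postulate, some prime divides $R!$ exactly once.

\begin{mylem}\label{lem:fixed}
For each integer $q\ge2$, there are only finitely many integers $t\ge0$ such that $H(t,q)/R!$ divides a power of $q$.
\end{mylem}

\begin{proof}
If $H(t,q)=(t+b)^R$ as a polynomial in $t$, then $b$ is rational and $b^R=R!$. So $H(t,q)$ has at least two distinct roots. By a theorem of Siegel \cite{sieg21}, the greatest prime factor of the value at $t$ of such an integer polynomial tends to infinity with $t$.
\end{proof}

To let $q$ vary we need to control the derivatives of the roots of $H$. Let $\delta(z)\in\mathbb Z[z]$ be the resultant of $H$ and $H_t=\partial H/\partial t$ with respect to $t$. Note that $\delta(0)\ne0$. A \textbf{branch} is an analytic function $S$, defined near a point where $\delta\ne0$, with $H(S(z),z)=0$. We write $S^{[k]}=S^{(k)}/k!$. In the rest of this section, $A$ and all implied constants depend only on $H$. The next lemma is a form of Eisenstein's theorem.

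\begin{mylem}\label{lem:eis}
There are polynomials $G_k\in\mathbb Z[t,z]$, $k\ge0$, with $\deg_tG_k<R$, $\deg_zG_k\le Ak$ and coefficients at most $A^{k+1}$ in absolute value, such that every branch satisfies
\[
\delta(z)^{2k}S^{[k]}(z)=G_k(S(z),z).
\]
\end{mylem}

\begin{proof}
Let $\mathcal A=\mathbb Z[t,z]/(H)$. It is a free $\mathbb Z[z]$-module with basis $1,t,\dots,t^{R-1}$, and $H_t$ divides $\delta$ in $\mathcal A$. By Taylor's formula,
\[
H(t+\delta v,z+\delta^2x)=\delta H_t\cdot\big(v-\Psi(x,v)\big)
\]
in $\mathcal A[x,v]$, for a polynomial $\Psi$ in which the monomials $1$ and $v$ do not occur. The equation $v=\Psi(x,v)$ has a unique solution $v=\sum_{k\ge1}v_kx^k$ in $\mathcal A[[x]]$.

By induction, $v_k$ is a sum of products of at most $2k-1$ coefficients of $\Psi$. The number of products is at most exponential in $k$. To see this, replace all the coefficients of $\Psi$ by $1$, and note that the solution then converges near $0$ by the implicit function theorem. Hence, in the given basis, $v_k$ has degree $O(k)$ in $z$ and coefficients $e^{O(k)}$.

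For a branch $S$, the function $(S(z+\delta^2x)-S(z))/\delta$ solves the same equation at $t=S(z)$. So we may take $G_0=t$ and $G_k=\delta v_k$ for $k\geq1$.
\end{proof}

\begin{mypro}\label{pro:dio}
Equation \eqref{eq:dio} has only finitely many solutions $(t,q,m)$ in which $t\ge0$ and $m$ are integers and $q$ is a prime power.
\end{mypro}

\begin{proof}
Suppose that there is an infinite sequence of solutions. By Lemma \ref{lem:fixed}, $q\to\infty$. Since $H$ has total degree $R$ and is monic in $t$, we have $t=O(q^{m/R})$. Let $p$ be the prime dividing $q$, so that $|q|_p=1/q$. We will use repeatedly that a nonzero integer $N$ satisfies $|N|\,|N|_p\ge1$.

We can factor $H=\prod_{i=1}^R(t-T_i(z))$ with branches $T_i\in\mathbb Q[[z]]$ and $T_i(0)=-i$. By Lemma \ref{lem:eis} at $z=0$, there is an integer $E\ge1$ with $T_i(Ez)\in\mathbb Z[[z]]$ for all $i$. For large $q$ the series $T_i(q)$ converge in $\mathbb Z_p$, and $|T_i(q)+i|_p\le E/q$. Thus $|T_i(q)-T_j(q)|_p\ge1/R$ for $i\ne j$. By \eqref{eq:dio}, along a subsequence one fixed branch $T=T_i$ satisfies
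\begin{equation}\label{eq:padic}
|t-T(q)|_p\le R^Rq^{-m}.
\end{equation}

\textbf{If $m$ is bounded:} We may assume that it is constant. Let $\tilde T$ be the sum of the terms of $T$ of degree less than $m$. The integer $E^m(t-\tilde T(q))$ has absolute value $O_m(q^{m-1})$ and $p$-adic absolute value $O_m(q^{-m})$, so it vanishes for large $q$. Hence $H(\tilde T(z),z)=R!\,z^m$ identically. Since $m>R$, the degree of $\tilde T$ is at least two. Its leading coefficient then has $R$-th power $R!$, which is impossible.

\textbf{If $m\to\infty$:} First, $T$ is not a rational function. If it were, it would be a polynomial, because $H$ is monic. A fixed multiple of $t-T(q)$ would then be an integer of size at most $q^{m/R+O(1)}$. This integer is nonzero by \eqref{eq:dio}, which contradicts \eqref{eq:padic}.

Let $d=\lfloor m/(4R)\rfloor$. We look for a nonzero $Q\in\mathbb Z[z]$ of degree at most $2d$ such that the coefficients of $z^{m-d},\dots,z^{m-1}$ in $QT$ vanish. After multiplication by $E^m$, these are $d$ equations in $2d+1$ unknowns, with integer coefficients $e^{O(m)}$. By Siegel's lemma there is a solution with coefficients $e^{O(m)}$. Multiplying it by $E^m$, we obtain $P,Q\in\mathbb Z[z]$ with coefficients $e^{O(m)}=q^{o(m)}$ and
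\[
\deg P<m-d,\qquad\deg Q\le2d,\qquad Y:=QT-P\in z^m\mathbb Q[[z]].
\]

For $0\le k\le m$ consider the integer
\[
I_k=\sum_{j=0}^k\delta(q)^{2(k-j)}Q^{[k-j]}(q)G_j(t,q)-\delta(q)^{2k}P^{[k]}(q).
\]
We have $t^{R-1}=O(q^{m-m/R})$ and $2d+m-m/R\le m-d$. So Lemma \ref{lem:eis} gives
\[
|I_k|\le q^{m-d+O(k)+o(m)}.
\]
If we replace $t$ by $T(q)$ in $I_k$, we get the $p$-adic number $\delta(q)^{2k}Y^{[k]}(q)$, of absolute value at most $q^k(E/q)^m$. By \eqref{eq:padic},
\[
|I_k|_p\le q^{k-m+o(m)}.
\]
Hence there is a constant $\kappa>0$ such that eventually $I_k=0$ for all $k\le\kappa m$.

We now read these equalities over $\mathbb C$. For large $q$ we have $\delta(q)\ne0$. Let $S_1,\dots,S_R$ be the branches near $z=q$. By Lagrange interpolation there are complex numbers $c_i$ with $F(t)=\sum_ic_iF(S_i(q))$ for every polynomial $F$ of degree less than $R$. Put $S=\sum_ic_iS_i$. Then $\delta(q)^{2j}S^{[j]}(q)=G_j(t,q)$, and so
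\[
I_k=\delta(q)^{2k}(QS-P)^{[k]}(q).
\]
Thus $QS-P$ vanishes at $z=q$ to order at least $\kappa m$.

The polynomials $G_0,\dots,G_R$ are linearly dependent over $\mathbb Q(z)$. This gives a fixed nonzero linear differential operator $\mathcal L$, of order at most $R$ and with coefficients in $\mathbb Z[z]$, that annihilates every branch. In particular $\mathcal LS=0$ and $\mathcal LT=0$. Consider
\[
\Delta=Q^{R+1}\mathcal L(P/Q)=-Q^{R+1}\mathcal L\big((QS-P)/Q\big).
\]
By the first expression, $\Delta$ is an integer polynomial with coefficients $q^{o(m)}$. By the second, it vanishes at $q$ to order at least $\kappa m-R$. If $\Delta\ne0$, its lowest nonzero coefficient is divisible by $q^{\lceil\kappa m\rceil-R}$, which is too large. So eventually $\Delta=0$.

It follows that $\mathcal L$ annihilates $T-P/Q=Y/Q$. This Laurent series is nonzero, because $T$ is not rational, and its order at $0$ is at least $m-2d\to\infty$. But the order of a nonzero solution of $\mathcal L$ is a root of the indicial polynomial of $\mathcal L$ at $0$, and is therefore bounded. This is a contradiction.
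\end{proof}

By joining the two parts we obtain our main result.

\begin{myteo}\label{teo:main}
There are only finitely many triples $(q,s,R)$, with $q$ a prime power and $s,R\ge2$, such that for some $r\ge2$ the NRT space $\mathbb F_q^{s\times r}$ contains a nontrivial perfect code of packing radius $R$, linear or not. For each fixed alphabet size $q\ge2$, prime power or not, there are likewise only finitely many such pairs $(s,R)$.
\end{myteo}

\begin{proof}
By Theorem \ref{teo:radius}, $R\le R_0$. Since $H$ depends only on $R$ and $\min\{r,R\}$, only finitely many polynomials $H$ occur. Apply Proposition \ref{pro:dio} to each of them for the first statement, and Lemma \ref{lem:fixed} for the second.
\end{proof}

When the number of chains is large, this determines all the perfect codes in terms of those of the Hamming metric.

\begin{mycor}
There is an absolute constant $s_0$ with the following property. Let $q$ be a prime power, $r\ge2$ and $s>s_0$. A code $C\subseteq\mathbb F_q^{s\times r}$ is a nontrivial perfect NRT code if and only if, for every value of the last $r-1$ columns, the first columns of the code-words having that value form a perfect single-error-correcting code in the Hamming space $\mathbb F_q^s$. Such a code exists if and only if $s=(q^k-1)/(q-1)$ for some $k$.
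\end{mycor}

\begin{proof}
By Theorem \ref{teo:main}, the radius must be $1$. The ball $B_1$ is the Hamming ball of radius one in the first column, which gives the description. The condition on $s$ is necessary because $1+(q-1)s$ must divide $q^s$, and the Hamming codes show that it is sufficient.
\end{proof}

\end{document}
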